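# Boundedness and power-law tails of random coordinate descent in open multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for Random Coordinate Descent (RCD) in open multi-agent systems bound the error in expectation. We ask whether the trajectories themselves stay bounded when agents are replaced, for $n$ agents on a complete graph with local costs of condition number $\kappa$. With a single resource they always do, and we identify the smallest closed convex set that attracts them. With two or more resources, boundedness is lost at $\kappa=1+\Theta(1/n)$. Beyond that point, independent replacements drawn from a finite list of quadratics make the estimates almost surely unbounded, and the error has a power-law tail. We show that the worst-case tail exponent is of order $(1-1/\kappa)^{-3}\log n$, with upper and lower bounds that match up to absolute constants unless replacements or updates are superpolynomially rare.

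## I. Introduction

We study the allocation of a budget $b\in\mathbb R^d$, made of $d$ resources, among $n$ agents with local costs $f_i:\mathbb R^d\to\mathbb R$:

$$\min_{x}\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^n x_i=b. \tag{1}$$

The RCD algorithm of Necoara [4] solves (1) through exchanges between random pairs of agents. Monnoyer de Galland, Vizuete, Hendrickx, Frasca and Panteley [1] analyzed it in an open system, where agents are replaced while the algorithm runs, and bounded the mean squared distance to the current minimizer.

They also observed that an individual exchange can increase this distance, although it never increases the cost. In a closed system such increases cannot accumulate, because the cost is a Lyapunov function. Replacements remove that protection. This raises a question: *can these increases add up without bound, and if so, how likely are large errors?*

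The answer depends on the number of resources. Let $q=1-1/\kappa$.

- For $d=1$, all trajectories are bounded. They approach an explicit polytope, which cannot be made smaller and whose size can be exponential in $n$ (Theorem 1).
- For $d\ge2$, boundedness is guaranteed below $\kappa\approx1+2/n$ and can fail almost surely above $\kappa\approx1+2\pi/n$ (Theorem 2).
- The moments of the error stay bounded up to an order proportional to $q^{-3}\log n$, at every replacement rate. For $d\ge2$ and $nq\ge14$ this order is optimal over a wide range of rates (Theorem 3).

### A. State of the art

The analysis in [1] was extended to vector resources and general graphs in [2], and expected regret was studied in [3]. These guarantees hold in expectation and do not address individual trajectories or high moments. Doan [6] treats a different open allocation problem, with quadratic costs coupled across time.

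The closest work is that of Hendrickx and Rabbat [5]. They prove that decentralized gradient descent for consensus optimization stays bounded under arbitrary function changes, in every dimension and for every $\kappa$. Theorem 2 shows that the corresponding statement for RCD is false.

Power laws generated by random linear recursions go back to Kesten [7]. They were established for decentralized stochastic gradient descent in [8], where the sampled curvatures can exceed the stability limit of the step size. Here all curvatures respect that limit, and every update decreases the current cost.

Our proofs use partial-sum comparisons from majorization theory [9]. One step adapts the argument showing that sum-of-norms penalties merge nearby points [10].

## II. Problem statement

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and for cardinality, and $\|\cdot\|$ for the Euclidean norm on $(\mathbb R^d)^n$. The closed ball of center $x$ and radius $r$ is $B(x,r)$. For $S\subseteq V=\{1,\dots,n\}$, with $n\ge2$, let $x(S)=\sum_{i\in S}x_i$. The feasible set is $S_b=\{x:x(V)=b\}$.

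### A. Resource allocation problem

**Assumption 1.** Every local cost is $\alpha$-strongly convex and $\beta$-smooth. Its minimum value is $0$ and is attained in $B(0,1)$.

We rescale so that $\beta=1$, and assume $\kappa=1/\alpha>1$. Thus $q=1-\alpha\in(0,1)$.

Let $\bar x=(b/n,\dots,b/n)$ and $r=1+|b|/n$. If $\mu$ stacks the local minimizers, the solution $x^*$ of (1) satisfies $\frac\alpha2\|x^*-\mu\|^2\le f(x^*)\le f(\bar x)\le \frac12nr^2$. Hence, as in [1],

$$\|x^*-\bar x\|\le(1+\sqrt\kappa)\,r\sqrt n. \tag{2}$$

### B. Random Coordinate Descent algorithm

An update of the pair $(i,j)$, with the step size $1/\beta$ used in [1], is

$$x_i^+=x_i-\tfrac12\big(\nabla f_i(x_i)-\nabla f_j(x_j)\big),\qquad x_j^+=x_i+x_j-x_i^+. \tag{3}$$

It is convenient to write (3) as a perturbed averaging step. Call a symmetric matrix $E$ *admissible* if $0\preceq E\preceq qI$. For $y\in\mathbb R^d$,

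$$\{Ey: E\text{ admissible}\}=B\big(\tfrac q2y,\tfrac q2|y|\big). \tag{4}$$

Indeed, $E=\frac q2(I+M)$ for a symmetric contraction $M$, and multiples of reflections already produce the whole ball.

Let $z=x-\bar x\in S_0$ and $e_i=z_i-\nabla f_i(x_i)+\nabla f_i(b/n)$. The function $\frac12|\cdot|^2-f_i$ is convex and $q$-smooth, so cocoercivity gives $|e_i|^2\le q\langle e_i,z_i\rangle$. By (4), $e_i=E_iz_i$ for some admissible $E_i$. Therefore

$$z_i^+=\frac{z_i+z_j}2+\frac{e_i-e_j}2+w,\qquad z_j^+=\frac{z_i+z_j}2-\frac{e_i-e_j}2-w, \tag{5}$$

where $w=\frac12(\nabla f_j(b/n)-\nabla f_i(b/n))$ satisfies $|w|\le r$.

For fixed $E_1,\dots,E_n$, let $A_{ij}$ be the linear map obtained by setting $w=0$ in (5), and let $A_{ii}=I$. Then

$$\|A_{ij}z\|^2-\|z\|^2=\tfrac12|e_i-e_j|^2-\tfrac12|z_i-z_j|^2,\qquad \tfrac12|e_i-e_j|^2\le q^2\|z\|^2. \tag{6}$$

### C. Function replacement

**Assumption 2.** The event at each iteration is independent of the past. With probability $p_U\in(0,1)$ it is an update of a uniformly chosen pair. With probability $p_R=1-p_U$, a uniformly chosen agent receives a new cost satisfying Assumption 1 and keeps its estimate.

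Both assumptions hold throughout, and the initial costs and $x^0\in S_b$ are deterministic. A *replacement rule* selects each new cost, possibly at random and as a function of the past. A rule is *i.i.d.* if it draws the new costs independently from one fixed distribution.

The error is $\varepsilon_k=\|x^k-x^{*,k}\|$, where $x^{*,k}$ solves (1) for the costs held at iteration $k$. By (2), it differs from $\|z^k\|$ by a bounded amount. The *worst-case tail exponent* is

$$p^*=\sup\Big\{p>0:\ \sup_k\mathbb E[\varepsilon_k^p]<\infty\text{ for every budget, initial condition and rule}\Big\}.$$

For $p<p^*$, Markov's inequality gives $\sup_k\mathbb P(\varepsilon_k>R)=O(R^{-p})$.

## III. Boundedness of RCD with one resource

Let $d=1$. Every cost satisfies $g_-\le f'\le g_+$, where

$$g_-(x)=\min\{\alpha(x-1),\,x-1\},\qquad g_+(x)=\max\{\alpha(x+1),\,x+1\}.$$

Both $g_-$ and $g_+$ are derivatives of costs satisfying Assumption 1.

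The map $T=g_-^{-1}\circ g_+$ equals $1+\kappa(x+1)$ for $x\ge-1$ and $1+(x+1)/\kappa$ for $x\le-1$. It is an increasing bijection with $T(x)>x$. Hence there is a unique $v\in S_b$ with $v_s=T(v_{s+1})$ for $1\le s<n$, and its entries are decreasing.

Let $P$ be the convex hull of the permutations of $v$, and define

$$\Delta(S)=x(S)-(v_1+\dots+v_{|S|}).$$

By Rado's theorem [9], a point $x\in S_b$ lies in $P$ if and only if $\Delta(S)\le0$ for all $S$.

**Theorem 1.** *Let $d=1$.*

1. *For every rule and every sequence of events, $M_k=\max_S\Delta^k(S)$ is nonincreasing, so $x^k$ is bounded. Almost surely, $\operatorname{dist}(x^k,P)\to0$.*
2. *Under the i.i.d. rule that is uniform on the two costs with derivatives $g_-$ and $g_+$, almost surely every vertex of $P$ is a limit point of $x^k$.*

*Proof.* Only an update of a pair $i\in S$, $j\notin S$ can change $\Delta(S)$. With $s=|S|$, we have

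$$x_i-v_s=\Delta(S)-\Delta(S\setminus i),\qquad x_j-v_{s+1}=\Delta(S\cup j)-\Delta(S).$$

Moreover, $g_-(v_s)=g_+(v_{s+1})$, and the slopes of $g_\pm$ lie in $[\alpha,1]$. Consequently, for some $a,a'\in[\alpha,1]$,

$$\begin{aligned}\Delta^+(S)&\le\Delta(S)-\tfrac12\big(g_-(x_i)-g_+(x_j)\big)\\&=\Big(1-\frac{a+a'}2\Big)\Delta(S)+\frac a2\Delta(S\setminus i)+\frac{a'}2\Delta(S\cup j).\end{aligned} \tag{7}$$

This is a convex combination, so $M_k$ is nonincreasing. The bounds $x_i^k\le v_1+M_0$ and the constraint $x^k(V)=b$ give boundedness. Also $M_k\ge0$, because $\Delta(\emptyset)=\Delta(V)=0$.

Almost surely, every pair is updated infinitely often. Fix $k_0$ and set $\lambda=\alpha/2$. We claim that eventually $\Delta(S)\le(1-\lambda^s)M_{k_0}$ for all sets of size $s$. This holds for $s=0$. Once it holds for size $s-1$, every later update across a set of size $s$ establishes it for that set, by (7). Thus $\lim M_k\le(1-\lambda^n)M_{k_0}$ for every $k_0$. It follows that $M_k\to0$, which proves part 1.

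For part 2, consider the following sweep. For $s=1,\dots,n-1$, give agent $s$ the derivative $g_-$, give agent $s+1$ the derivative $g_+$, and update this pair.

Among the quantities $\Delta_s=\Delta(\{1,\dots,s\})$, step $s$ changes only $\Delta_s$, and (7) holds with equality. The same induction shows that a sweep multiplies $\max_s|\Delta_s|$ by at most $1-\lambda^n$.

The trajectory stays in a deterministic bounded set, so a fixed number of consecutive sweeps brings it into any prescribed neighborhood of $v$. That finite pattern occurs infinitely often almost surely. Relabeling the agents gives the other vertices. ∎

For $b=0$ and even $n$, we have $v_{n/2}=1=-v_{n/2+1}$. The rule in part 2 then yields, almost surely,

$$\limsup_k x_i^k=v_1=\frac{2\kappa^{n/2}-\kappa-1}{\kappa-1}.$$

In comparison, the minimizers satisfy $|x_i^{*,k}|\le\kappa+1$, since their common derivative lies in $[g_-(0),g_+(0)]=[-1,1]$.

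## IV. Boundedness of RCD with several resources

### A. Well-conditioned costs

**Proposition 1.** *Suppose $nq<2$, and let $\epsilon\ge r/(1-nq/2)$. In every dimension, the set*

$$\{z\in S_0:\ |z(S)|\le\epsilon\,|S|\,(n-|S|)\text{ for all }S\}$$

*is invariant under all events.*

*Proof.* Let $\phi(s)=s(n-s)$, so that $\frac12(\phi(s-1)+\phi(s+1))=\phi(s)-1$. For $z$ in the set, $|z_i|\le(n-1)\epsilon$. By (4), $e_i=\frac q2z_i+\tilde e_i$ with $|\tilde e_i|\le\frac q2(n-1)\epsilon$.

For an update with $i\in S$ and $j\notin S$, equation (5) gives

$$z^+(S)=\frac q2z(S)+\Big(1-\frac q2\Big)\frac{z(S\setminus i)+z(S\cup j)}2+\frac{\tilde e_i-\tilde e_j}2+w.$$

Hence $|z^+(S)|\le\epsilon\phi(|S|)-(1-nq/2)\epsilon+r\le\epsilon\phi(|S|)$. ∎

### B. Expanding cycles

Two agents with nearby estimates can be made to trade in any direction by a suitable choice of their costs. In the plane, a chain of such agents can surround the origin, and the whole chain can then be pushed outward.

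**Proposition 2.** *Let $d\ge2$, $3\le m\le n$ and $\sigma=\sin(\pi/m)$. Suppose that*

$$\tau:=\tfrac\sigma2\big(q-(2-q)\sigma\big)>0.$$

*There is an i.i.d. rule, uniform on at most $3n$ quadratics, with the following properties for every budget and initial condition. Almost surely, $\limsup_k\varepsilon_k=\infty$. Moreover, for some $a>0$ and all $R\ge1$,*

$$\liminf_k\mathbb P(\varepsilon_k>R)\ge aR^{-\bar p},\qquad \bar p=\frac{3m}{\log(1+\tau)}\log\frac{3n^2}{p_Up_R}.$$

*In particular, $\mathbb E[\varepsilon_k^{\bar p}]\to\infty$.*

*Proof.* We work in the first two coordinates, identified with $\mathbb C$. All Hessians below are extended by the identity on the other coordinates.

We first construct an expanding linear map. Let $\zeta=e^{2\pi\mathrm i/m}$. Define $x^\circ$ by $x^\circ_l=\zeta^l$ for $l\le m$ and $x^\circ_l=0$ otherwise. Starting from $x^\circ$, for $l=1,\dots,m$ in turn, transfer the amount

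$$\varphi_l=\frac{\tau\zeta^l}{\zeta^{-1}-1}$$

from agent $l$ to agent $l+1$, with indices modulo $m$. Each transfer has size $\delta=\tau/(2\sigma)$. Since $\varphi_{l-1}-\varphi_l=\tau\zeta^l$, the final state is $(1+\tau)x^\circ$.

Each transfer is an RCD update for suitable costs. Just before transfer $l$, both agents have taken part in at most one transfer, so each is within $\delta$ of its initial position. Give them costs $\frac12x^\top(I-E)x$, with admissible matrices $E$ chosen separately. By (4), the resulting transfers fill the ball of center $\frac12(1-\frac q2)(x_l-x_{l+1})$ and radius $\frac q4(|x_l|+|x_{l+1}|)$. This ball contains $B(0,\delta)$, because

$$\frac q2(1-\delta)-\Big(1-\frac q2\Big)(\sigma+\delta)=\delta.$$

Fix these $2m$ costs. A *sweep* is the corresponding sequence of $3m$ events, with two replacements before each update. Whatever the previous costs were, it acts on the first two coordinates by a fixed linear map $\mathcal M$, and $\mathcal Mx^\circ=(1+\tau)x^\circ$.

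Hence there is a nonzero functional $\ell(x)=\sum_i\langle\ell_i,x_i\rangle$, depending only on those coordinates, with $\ell\circ\mathcal M=(1+\tau)\ell$. The $\ell_i$ are not all equal, since $\mathcal M$ preserves $x(V)$. Choose $i,j$ and one of the first two coordinate unit vectors, $\mu$, such that $\langle\ell_i-\ell_j,\mu\rangle\ne0$.

Let the rule be uniform on the $2m$ costs above together with $\frac12|x|^2$ and $\frac12|x-\mu|^2$. Every prescribed update, and every prescribed replacement by one of these costs, has conditional probability at least $\pi_0=p_Up_R/(3n^2)$.

From any state, give agent $i$ one of the last two costs and then update $(i,j)$. The two possible values of $\ell$ differ by $\frac12|\langle\ell_i-\ell_j,\mu\rangle|=:2\epsilon$, so one of them has absolute value at least $\epsilon$. Following this choice by $J$ sweeps gives, for all $k$ and $J$,

$$\mathbb P\Big(|\ell(x^{k+2+3mJ})|\ge\epsilon(1+\tau)^J\ \Big|\ \text{past at time }k\Big)\ge\pi_0^{\,2+3mJ}.$$

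For each $J$, this event occurs infinitely often almost surely, by the conditional Borel–Cantelli lemma. By (2), $|\ell(x^k)|$ is at most a constant times $1+\varepsilon_k$, so $\varepsilon_k$ is unbounded.

Taking $J=\log R/\log(1+\tau)+O(1)$ gives the tail bound. Finally, apply Fatou's lemma to $\mathbb E[\varepsilon_k^{\bar p}]=\int_0^\infty\bar pR^{\bar p-1}\mathbb P(\varepsilon_k>R)\,dR$. ∎

**Theorem 2.** *Let $d\ge2$ and $n\ge3$. If*

$$\kappa<\frac n{n-2}=1+\frac2n+O(n^{-2}),$$

*then $x^k$ is bounded for every rule and every sequence of events, and $p^*=\infty$. If*

$$\kappa>\frac{1+\sin(\pi/n)}{1-\sin(\pi/n)}=1+\frac{2\pi}n+O(n^{-2}),$$

*then $p^*<\infty$, and some i.i.d. rule on finitely many quadratics makes $x^k$ almost surely unbounded, for every $p_U\in(0,1)$ and every initial condition.*

*Proof.* The first condition is $nq<2$. Apply Proposition 1 with $\epsilon$ large enough for the set to contain $z^0$. The second condition is $\tau>0$ in Proposition 2 with $m=n$. ∎

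Reducing the step size does not restore boundedness. It only rescales the ball of achievable transfers, which still contains a neighborhood of the origin, so the construction works with a smaller $\tau>0$.

## V. Tail exponent of RCD in open system

### A. Impact of one update

By (6), one update can increase the squared Euclidean norm by a relative amount of order $q^2$. That estimate is too weak to give the correct exponent. The next proposition, proved in Appendix A, provides a norm in which the increase is of order $q^3$ and vanishes for agents with many close neighbors.

**Proposition 3.** *Let $q\le10^{-4}$ and $\omega=7\sqrt q$. There is a squared norm $\Psi$, with $\frac13\|z\|^2\le\Psi(z)\le\|z\|^2$, such that for all $z$ and all admissible matrices the increment $\Gamma_{ij}=\Psi(A_{ij}z)-\Psi(z)$ satisfies:*

- *(a) $\Gamma_{ij}\le510\,q^3\Psi(z)$;*
- *(b) $\Gamma_{ij}\le\frac12|e_i-e_j|^2$;*
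- *(c) $\Gamma_{ij}\le0$ if $j\in N_i:=\{l:|z_l-z_i|\le\omega|z_i|\}$ and $|N_i|>16\omega n$.*

The random choice of the pair is handled by the following inequality, proved in Appendix B.

**Proposition 4.** *Let $(\xi,\eta)$ be a pair of random vectors taking finitely many values, and let $(\xi',\eta')$ be an independent copy. Put $\theta=|\xi|^2-|\eta|^2$, and suppose that $\mathbb E\xi=0$ and $|\xi-\eta|^2\le3\theta$. If $L\ge0$ and $e^L\,\mathbb E|\xi|^2\le1/300$, then*

$$\mathbb E\exp\Big(\min\big\{L,\ |\eta-\eta'|^2-|\xi-\xi'|^2\big\}\Big)\le1-\tfrac12\mathbb E\big[1-e^{-\theta}\big].$$

The hypothesis $|\xi-\eta|^2\le3\theta$ holds if $|\eta|\le|\xi|/2$. It also holds if $|\eta|^2\le\langle\eta,\xi\rangle$.

### B. Tail exponent

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $d\ge1$, $\kappa>1$ and $p_U\in(0,1)$,*

$$p^*\ge\max\{2,\ c\,q^{-3}\log n\}.$$

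*If $d\ge2$ and $nq\ge14$, then*

$$p^*\le C\,q^{-3}\log\frac n{p_Up_R}.$$

*Proof.* **Upper bound.** Apply Proposition 2 with $m=\lceil4\pi/q\rceil\le14/q\le n$. Then $q/7\le2/m\le\sigma\le q/4$. Hence $\tau\ge q^2/28$ and $\log(1+\tau)\ge q^2/29$. Substituting into $\bar p$ gives the claim.

**Reduction of the lower bound to one step.** Let $i,j$ be independent and uniform on $V$. Fix $p>0$. It suffices to find a squared norm $\Lambda$ and $\epsilon>0$ such that

$$\mathbb E\big[\Lambda(A_{ij}z)^{p/2}\big]\le(1-\epsilon)\Lambda(z)^{p/2} \tag{8}$$

for all $z\in S_0$ and all admissible $E_1,\dots,E_n$.

Indeed, $A_{ii}=I$, so (8) remains true conditionally on $i\ne j$. In the open system, the vectors $e_l$ are determined before the next event is drawn, replacements leave $z$ unchanged, and $w$ in (5) is bounded. For any $\epsilon'>0$ there is a constant $K$ with $(s+s')^p\le(1+\epsilon')s^p+Ks'^p$ for all $s,s'\ge0$. The triangle inequality for $\sqrt\Lambda$ therefore gives

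$$\mathbb E\big[\Lambda(z^{k+1})^{p/2}\big]\le(1-p_U\epsilon/2)\,\mathbb E\big[\Lambda(z^k)^{p/2}\big]+K'$$

for a constant $K'$. Thus $p^*\ge p$.

By homogeneity, assume $\|z\|=1$. The mean of the increment in (6) is at most $-(1-q^2)/n$, so (8) holds with $p=2$ and $\Lambda=\|\cdot\|^2$.

From now on, let $p=cq^{-3}\log n$, where $c$ is a sufficiently small absolute constant, and let $q_0=224^{-4}$.

**Case $q>q_0$.** Take $\Lambda=\|\cdot\|^2$. By (6),

$$\|A_{ij}z\|^p\le\exp\Big(\tfrac p4\big(|e_i-e_j|^2-|z_i-z_j|^2\big)\Big),$$

and the exponent is at most $L=p/2$.

Apply Proposition 4 with $(\xi,\eta)=\frac{\sqrt p}2(z_i,e_i)$, for which $|\eta|^2\le\langle\eta,\xi\rangle$. The remaining condition is $e^{p/2}p/(4n)\le1/300$. It holds for all $n\ge2$ when $c$ is small, because $p\le cq_0^{-3}\log n$.

At least one agent has $|z_i|^2\ge1/n$, and hence $\theta\ge p(1-q^2)/(4n)$. The conclusion of Proposition 4 is therefore below $1$ uniformly in $z$ and the matrices, which proves (8).

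**Case $q\le q_0$.** Take $\Lambda=\Psi+q\|\cdot\|^2$ and $t=p/\Lambda(z)\in[p/2,3p]$. Define

$$X=\Gamma_{ij}-\tfrac q4|z_i-z_j|^2,\qquad Y=\tfrac q2|e_i-e_j|^2-2q^3|z_i-z_j|^2.$$

By (6), $\Lambda(A_{ij}z)-\Lambda(z)\le X+Y$. Consequently,

$$\Big(\frac{\Lambda(A_{ij}z)}{\Lambda(z)}\Big)^{p/2}\le e^{t(X+Y)/2}\le\tfrac12e^{tX}+\tfrac12e^{tY}. \tag{9}$$

By (a) and (6), both $tX$ and $tY$ are at most $L=510tq^3$. Taking $c\le1/12240$ ensures $e^L\le n^{1/8}$.

For $Y$, use Proposition 4 with $\xi=\sqrt{2tq^3}\,z_i$ and $\eta=\sqrt{tq/2}\,e_i$. Here $|\eta|\le|\xi|/2$ and

$$e^L\mathbb E|\xi|^2\le6c\,n^{-7/8}\log n\le1/300.$$

Some agent has $\theta\ge3pq^3/(4n)$, so $\mathbb Ee^{tY}$ is uniformly below $1$. It remains to prove that $\mathbb Ee^{tX}\le1$.

Suppose first that $q\ge n^{-1/2}$. By (b),

$$tX\le\tfrac t2|e_i-e_j|^2-2tq^2|z_i-z_j|^2.$$

Use Proposition 4 with $\xi=\sqrt{2t}\,qz_i$ and $\eta=\sqrt{t/2}\,e_i$. Again $|\eta|\le|\xi|/2$, and $e^L\mathbb E|\xi|^2\le6c\,n^{-3/8}\log n\le1/300$. Hence $\mathbb Ee^{tX}\le1$.

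Suppose now that $q<n^{-1/2}$. Then $e^L\le q^{-1/4}$, so $32\omega e^L\le224q^{1/4}\le1$. By (b) and $|z_j|^2\le2|z_i|^2+2|z_i-z_j|^2$,

$$X\le3q^2|z_i|^2-\tfrac q8|z_i-z_j|^2.$$

Fix $i$ and set $\gamma=3tq^2|z_i|^2$. We obtain $tX\le\min\{L,\gamma\}$ for $j\in N_i$, and $tX\le-\gamma$ for $j\notin N_i$.

If $|N_i|>16\omega n$, property (c) then gives $X\le0$ for every $j$. Otherwise, since $e^{\min\{L,\gamma\}}-1\le e^L(1-e^{-\gamma})$,

$$\frac1n\sum_j(e^{tX}-1)\le(1-e^{-\gamma})\big(16\omega e^L-(1-16\omega)\big)\le0.$$

Thus $\mathbb Ee^{tX}\le1$ in this case too, and (9) proves (8). ∎

### C. Tightness analysis

For $d\ge2$, $nq\ge14$ and $p_Up_R\ge n^{-O(1)}$, Theorem 3 gives

$$p^*=\Theta\Big(\Big(\frac\kappa{\kappa-1}\Big)^3\log n\Big),$$

with constants independent of $n$, $d$ and $\kappa$. For fixed $\kappa$, this range includes replacement probabilities of order $1/(n\kappa)$, the scale required by the stability condition of [1].

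The construction explains both factors. A cycle needs about $1/q$ agents, and one sweep enlarges it by a relative amount of order $q^2$. Doubling the error thus takes about $q^{-3}$ prescribed events, each with probability polynomially small in $n$. Proposition 3(a) shows that no schedule achieves a faster order of growth for small $q$, and Theorem 3 shows that no rule achieves a tail exponent of smaller order.

The constants have not been optimized. The excursions exhibited here are very rare, and the theorem is also a positive guarantee: for every fixed $p$, a sufficiently large network has a bounded $p$-th moment of the error, whatever the condition number and the replacement rate.

## VI. Conclusion

Stability of RCD in expectation does not imply bounded trajectories. With one resource, the estimates approach an explicit polytope. With several resources, boundedness can fail once $\kappa-1$ exceeds a constant multiple of $1/n$, and the worst-case error then has a power-law tail with exponent of order $(1-1/\kappa)^{-3}\log n$.

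Three points remain open. The two thresholds for $\kappa-1$ differ asymptotically by a factor $\pi$. The order of $p^*$ is not determined in the window $2\le nq<14$. Finally, our bounds do not match when replacements or updates are superpolynomially rare.

## Appendix

### A. Proof of Proposition 3

**Construction.** For $y,y'\in\mathbb R^d$, define

$$K(y,y')=\max_{0\preceq B\preceq I}\big\{y^\top By+y'^\top(I-B)y'\big\}.$$

With $u=(y+y')/2$ and $h=(y-y')/2$, the expression in braces equals $|u|^2+|h|^2+2u^\top(2B-I)h$. Choosing $2B-I$ to be a suitable reflection gives

$$K(y,y')=(|u|+|h|)^2=\tfrac12\big(|y|^2+|y'|^2+|y+y'|\,|y-y'|\big). \tag{10}$$

The function $K$ is convex and symmetric, and lies between $\max\{|y|^2,|y'|^2\}$ and $|y|^2+|y'|^2$.

Let $m=\min\{n,1+\lfloor1/(6q)\rfloor\}$. For $y\in(\mathbb R^d)^n$, set

$$G_S(y)=\frac1{|S|-1}\sum_{\{l,l'\}\subseteq S}K(y_l,y_{l'}),\qquad \Phi_S=\|\cdot\|^2+G_V+G_S,\qquad \Phi=\max_{|S|=m}\Phi_S,$$

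where the sum is over unordered pairs of distinct agents. Each $\Phi_S$, and also $\Phi$, is the maximum of a compact family of quadratic forms

$$\sum_ly_l^\top W_ly_l,\qquad I\preceq W_l\preceq3I. \tag{11}$$

Thus $\Phi$ is a squared norm. We take $\Psi$ to be its squared dual norm,

$$\Psi(z)=\max_y\{2\langle z,y\rangle-\Phi(y)\}.$$

The bounds $\frac13\|z\|^2\le\Psi(z)\le\|z\|^2$ follow from (11).

We repeatedly use the following consequence of Jensen's inequality. If a convex function is invariant under permutations of some entries, replacing those entries by their mean does not increase it.

The case $i=j$ is trivial, so fix $i\ne j$. Write $u=(y_i+y_j)/2$ and $h=(y_i-y_j)/2$, and let $\bar y$ be $y$ with both entries replaced by $u$. Applying the averaging principle to $\Phi-\|\cdot\|^2$ gives

$$\Phi(\bar y)\le\Phi(y)-2|h|^2. \tag{12}$$

**Proof of (a).** By duality, it suffices to show that $\Phi(y^+)\le(1+510q^3)\Phi(y)$ for $y^+=A_{ij}^\top y$. The entries that change are

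$$y_i^+=u+E_ih,\qquad y_j^+=u-E_jh.$$

Choose $S$ with $\Phi(y^+)=\Phi_S(y^+)$. Evaluating a maximizing form (11) at $y^+$ and at $\bar y$ gives

$$\Phi(y^+)\le\Phi_S(\bar y)+12q|u||h|+6q^2|h|^2. \tag{13}$$

Suppose $i,j\in S$. Averaging decreases $\|y\|^2$ by $2|h|^2$. By (10), it decreases $K(y_i,y_j)$ by at least $2|u||h|$. The remaining terms of $\Phi_S$ together do not increase, so

$$\Phi_S(\bar y)\le\Phi(y)-2|h|^2-\frac{2|u||h|}{m-1}.$$

Since $m-1\le1/(6q)$, inequality (13) yields $\Phi(y^+)\le\Phi(y)$.

Otherwise, say $i\notin S$. Then $m<n$, so $m-1=\lfloor1/(6q)\rfloor\ge1/(7q)$. Let $l'\in S$ minimize $|y^+_{l'}|$. Exchanging $l'$ for $i$ cannot increase $G_S(y^+)$, and hence

$$(m-1)|y_i^+|^2\le\sum_{l\in S\setminus l'}K(y_l^+,y_i^+)\le\sum_{l\in S\setminus l'}K(y_l^+,y_{l'}^+)\le2\|y^+\|^2.$$

Thus $|y_i^+|^2\le14q\,\Phi(y^+)$. Combining (12), (13) and $|u|\le|y_i^+|+q|h|$, we obtain

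$$\Phi(y^+)-\Phi(y)\le12q|y_i^+||h|-(2-18q^2)|h|^2\le36q^2|y_i^+|^2\le504q^3\Phi(y^+).$$

Since $q\le10^{-4}$, this proves (a).

**Proof of (b).** We have $\langle A_{ij}z,y\rangle=\langle z,\bar y\rangle+\langle e_i-e_j,h\rangle$. By (12), for every $y$,

$$2\langle A_{ij}z,y\rangle-\Phi(y)\le\Psi(z)+2\langle e_i-e_j,h\rangle-2|h|^2\le\Psi(z)+\tfrac12|e_i-e_j|^2.$$

**Proof of (c).** If $z_i=0$, then $z_j=0$ and the update does nothing. Otherwise, put $z'=A_{ij}z$ and $N=N_i$. Since $|e_i-e_j|\le q(2+\omega)|z_i|\le\omega|z_i|$, we still have

$$|z'_l-z_i|\le\omega|z_i|\quad\text{for all }l\in N.$$

Let $y$ attain the maximum defining $\Psi(z')$, so that $2z'\in\partial\Phi(y)$. This subdifferential is the convex hull of the gradients of the active forms (11). Therefore $z'_l=W_ly_l$ for some matrices with $I\preceq W_l\preceq3I$. For $l\in N$,

$$\langle y_l,z_i\rangle=z_i^\top W_l^{-1}z_i+z_i^\top W_l^{-1}(z'_l-z_i)\ge\big(\tfrac13-\omega\big)|z_i|^2\ge\tfrac14|z_i|^2.$$

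It follows that $|y_l+y_{l'}|\ge\frac12|z_i|$ for all $l,l'\in N$.

Let $\tilde y$ be $y$ with its entries in $N$ replaced by their mean $y_N$, and put $D=\sum_{l\in N}|y_l-y_N|$. Apply (10) to the terms of $G_V$ indexed by pairs within $N$, and the averaging principle to all the rest of $\Phi$. This gives

$$\Phi(y)-\Phi(\tilde y)\ge\frac{|z_i|}{4n}\sum_{\{l,l'\}\subseteq N}|y_l-y_{l'}|\ge\frac{|N|}{8n}|z_i|D.$$

On the other hand, the optimality of $y$ gives

$$\Phi(y)-\Phi(\tilde y)\le2\langle z',y-\tilde y\rangle=2\sum_{l\in N}\langle z'_l-z_i,\,y_l-y_N\rangle\le2\omega|z_i|D.$$

Because $|N|>16\omega n$, these inequalities force $D=0$. In particular $y_i=y_j$, so $\langle z',y\rangle=\langle z,y\rangle$. Hence $\Psi(z')=2\langle z,y\rangle-\Phi(y)\le\Psi(z)$. ∎

### B. Proof of Proposition 4

We first show that, for $s\ge0$ and $G\in\mathbb R$,

$$e^{\min\{L,\,G-s\}}\le e^{-s}(1+G)+\frac{3e^LG^2}{1+s}. \tag{14}$$

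There are three cases.

- If $G\le s/2$, Taylor's formula bounds $e^{G-s}-e^{-s}(1+G)$ by $\frac12G^2e^{-s/2}\le G^2/(1+s)$.
- If $s/2<G\le1$, use $e^G\le1+G+G^2$ and $1+s\le3$.
- If $G>\max\{s/2,1\}$, then $3G^2\ge1+s$, so the last term alone is at least $e^L$.

Now let $\theta'=|\xi'|^2-|\eta'|^2$, and take $s=\theta+\theta'$ and $G=2(\langle\xi,\xi'\rangle-\langle\eta,\eta'\rangle)$. Then $G-s=|\eta-\eta'|^2-|\xi-\xi'|^2$.

Write $\rho=\mathbb E[1-e^{-\theta}]$ and $\nu=\mathbb E|\xi|^2$. By independence, $\mathbb Ee^{-s}=(1-\rho)^2\le1-\rho$. Using $\mathbb E\xi=0$ and the Cauchy–Schwarz inequality,

$$\mathbb E[e^{-s}G]=2\big|\mathbb E[e^{-\theta}\xi]\big|^2-2\big|\mathbb E[e^{-\theta}\eta]\big|^2\le2\big|\mathbb E[(1-e^{-\theta})\xi]\big|^2\le2\rho\nu.$$

Next, $G/2=\langle\xi-\eta,\xi'\rangle+\langle\eta,\xi'-\eta'\rangle$ and $|\eta|\le|\xi|$, so $G^2\le24(\theta|\xi'|^2+\theta'|\xi|^2)$. Since $\theta/(1+\theta)\le1-e^{-\theta}$,

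$$\mathbb E\frac{G^2}{1+s}\le48\rho\nu.$$

Taking expectations in (14) gives the bound $1-\rho+(2+144e^L)\rho\nu$. This is at most $1-\rho/2$ when $e^L\nu\le1/300$. ∎
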